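\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathrm D^\alpha}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Breakdown of Invariant Tori in Weakly Forced\\ Fractional-Order Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an exponentially stable limit cycle of an ordinary differential equation is weakly and periodically forced, the motion near it settles on a two-dimensional torus and cannot be chaotic. We show that this fails for fractional-order differential equations (FODEs) of Liouville-Weyl type, for every order $\alpha\in(0,1)$. Take any smoothly embedded limit cycle whose fractional Hill problem has only the simple trivial exponent in the closed right half-plane. For every prescribed period, we construct a state-dependent periodic forcing under which the set of solutions following the cycle for all time has positive topological entropy. The forcing is arbitrarily small together with any given number of derivatives, and the property survives further perturbation. Two frequencies therefore suffice for chaos under arbitrarily weak coupling. Under an explicit nondegeneracy condition, harmonic forcing also destroys the torus, at every small amplitude and suitable frequencies: near one edge of the main locking range, the locked solution acquires two unstable Floquet exponents before it reaches the fold.

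\medskip\noindent\textbf{Keywords:} fractional-order differential equation, limit cycle, invariant torus, phase reduction, chaos, Hill problem.
\end{abstract}

\noindent Notation:
\begin{itemize}[label=$\cdot$,nosep]
\item $\av u$ is the mean of a $2\pi$-periodic function, and $u\cdot v=\sum_j u_jv_j$.
\item $\|u\|$ is the supremum norm over the domain of $u$. Complex powers are principal values.
\item $H^s$ is the Sobolev space of $2\pi$-periodic functions.
\item $C$ is a constant that may change from line to line.
\end{itemize}

\section{Introduction}

We ask how a stable self-excited oscillation of a fractional-order system responds to weak periodic forcing. Its amplitude stays under control, as it does in a first-order system. Its phase, however, acquires a memory and can become chaotic, however weak the forcing is.

Autonomous Caputo equations with a finite lower bound have no nonconstant periodic solutions \cite{TH,KS}. Haacker, Leine, Chaudhary, Diethelm, Schmidt and Hashemishahraki \cite{H} therefore study periodic motion in the class of Liouville-Weyl equations. They derive a fractional Hill matrix that detects growing Floquet solutions, and they observe that exponentially decaying ones do not exist. They also raise the task of carrying the classical theory of periodic solutions over to this class, including the bifurcations at stability boundaries. Some classical results do have fractional versions, such as linearized stability of Caputo equilibria \cite{CDST} and degree-theoretic bifurcation of periodic solutions \cite{Yu}.

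For first-order systems, the step after Floquet theory is the invariant torus theorem of Levinson \cite{Lev}, which grew into the theory of normally hyperbolic manifolds \cite{Hale,Fen,BLZ}. It reduces a weakly forced limit cycle to a homeomorphism of the circle. This reduction underlies Adler's description of synchronization \cite{Adl}, and it is the reason why the route to chaos of Newhouse, Ruelle and Takens \cite{NRT} needs three frequencies. For a given first-order oscillator, the known mechanisms of torus breakdown \cite{AS,WY} operate only above a positive forcing threshold.

The torus theorem relies on exponential contraction, which power-law memory does not provide. We know of no earlier result that decides whether its conclusion nevertheless holds for FODEs. The nonexistence of invariant manifolds discussed in \cite{BP} is a different matter, since it concerns subsets of $\R^n$ under Caputo dynamics. We work in the space of whole solutions, where the torus is present as long as the forcing vanishes.

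The aim of this paper is to show that the conclusion fails. The main result, Theorem \ref{thm:chaos}, applies to \emph{every} embedded limit cycle that is stable in the sense of the Hill problem. It yields positive entropy under an arbitrarily small state-dependent forcing of any prescribed period. We do not claim that the chaotic set is an attractor. Theorem \ref{thm:harm} treats harmonic forcing under a nondegeneracy condition, which can be evaluated from the Hill matrix, and locates frequencies at which the torus is lost. Both effects come from the entry $\lambda^\alpha$ in the central block of that matrix. Forcing makes the mean value of the oscillation depend on its phase, so that a fractional derivative enters the phase equation. On slow time scales this term competes with the ordinary derivative, however small its coefficient.

Several of our tools are adapted from other settings. Phase reduction by an adjoint solution is classical; see \cite{Kot} for delay equations. Lemma \ref{lem:runge} is an elementary relative of the density theorems for nonlocal operators in \cite{DSV,Buc}. Choosing a nonlinearity so as to realize prescribed dynamics follows the spirit of \cite{Pol}.

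Section \ref{sec:pre} collects background, and Section \ref{sec:class} introduces the system class and states the main theorem. The phase equation is derived in Section \ref{sec:phase} and made chaotic in Section \ref{sec:chaos}. Harmonic forcing is the subject of Section \ref{sec:harm}, and Section \ref{sec:end} lists open questions. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Fractional Calculus}

Fix $\alpha\in(0,1)$ and let $c_\alpha=\alpha/\Gamma(1-\alpha)$. For a bounded Lipschitz function $u$ on $(-\infty,t_1]$, integration by parts puts the Liouville-Weyl derivative into the form
\begin{equation}
\D u(t)=\int_{-\infty}^t\frac{(t-s)^{-\alpha}}{\Gamma(1-\alpha)}u'(s)\,ds=c_\alpha\int_0^\infty\frac{u(t)-u(t-s)}{s^{1+\alpha}}\,ds .
\end{equation}
Splitting the last integral gives
\begin{equation}\label{interp}
\|\D u\|\le C\|u\|^{1-\alpha}\|u'\|^\alpha .
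\end{equation}
Applied to differences of translates, this shows that $\D u$ is H\"older continuous of order $1-\alpha$.

The operator $\D$ is convolution with an integrable distribution on $[0,\infty)$ whose Laplace transform is $s^\alpha$. It thus acts on all bounded functions. The kernel $k_\alpha(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$, $t>0$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function, is integrable and has transform $(1+s^\alpha)^{-1}$ \cite{Die}. For bounded $h$ and bounded continuous $u$ on $(-\infty,t_1]$, it follows that
\begin{equation}\label{volt}
\D u=h\quad\Longleftrightarrow\quad u=k_\alpha*(u+h).
\end{equation}

All right-hand sides below are smooth and bounded with all their derivatives. This is no restriction, since we only work near a compact curve. Given a bounded continuous history $x$ on $(-\infty,0]$ with bounded $\D x$, formula \eqref{volt} turns the initial value problem into a Volterra equation. Its solution is unique and global, and it depends continuously on the history of $(x,\D x)$ in the supremum norm \cite{GLS}. Bounded solutions on all of $\R$ are smooth, because convolution with $k_\alpha$ gains $\alpha$ derivatives in the H\"older-Zygmund scale. They are therefore strong solutions in the sense of \cite{H}.

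\subsection{Weak Forcing of First-Order Systems}

Suppose that $\dot x=f(x)$ has an exponentially orbitally stable cycle, and add a $T$-periodic term $g(t,x)$ that is small in $C^1$. The solutions that stay near the cycle for all time then form a circle, and their graphs fill a torus in $(\R/T\Z)\times\R^n$ \cite{Lev,Hale,Fen}. The period map is a homeomorphism of this circle and has zero entropy. A periodic solution on the torus has at most one unstable Floquet exponent.

\section{Weakly Forced Fractional-Order Limit Cycles}\label{sec:class}

Let $p$ be a periodic solution of $\D x=f(x)$ in $\R^n$, with time scaled so that its period is $2\pi$. We study
\begin{equation}\label{sys}
\D x=f(x)+g(t,x),\qquad g(t+T,x)=g(t,x).
\end{equation}
Put $J(t)=f'(p(t))$. For $\re\lambda\ge0$ define the Hill operator
\[
H(\lambda)=(\lambda+\partial_t)^\alpha-J:\ H^\alpha\to L^2,\qquad L=H(0).
\]
In the Fourier basis it is the negative of the fractional Hill matrix of \cite{H}, and it is Fredholm of index zero. We call $\lambda$ a Floquet exponent if $H(\lambda)$ has a nontrivial kernel. We also write $L=\D-J$ for nonperiodic functions. Differentiating the equation for $p$ gives $Lp'=0$. We assume throughout:
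\begin{itemize}
\item[(A1)] $p:\R/2\pi\Z\to\R^n$ is an embedding.
\item[(A2)] The only Floquet exponents with $\re\lambda\ge0$ are those in $i\Z$. The kernel of $H(0)$ is spanned by $p'$, and $f(p)$ is not in its range.
\end{itemize}
For $\alpha=1$, (A2) says that the multiplier $1$ is simple and that all others lie inside the unit circle. By (A2) there is a unique periodic function $Z$, real and smooth, with
\begin{equation}\label{Z}
L^*Z=0,\qquad \alpha\av{Z\cdot f(p)}=1 .
\end{equation}

\begin{definition}
For $r\ge0$, let $\A_g(r)$ be the set of solutions $x:\R\to\R^n$ of \eqref{sys} that can be written as
\[
x(t)=p(t+\ph(t))+y(t),\qquad \ph\text{ Lipschitz},\quad\|\ph'\|+\|y\|\le r .
\]
It carries the topology of locally uniform convergence. The period map is $Sx=x(\cdot+T)$.
\end{definition}

By \eqref{volt} and the Arzel\`a-Ascoli theorem, $\A_g(r)$ is compact, and $S$ is a homeomorphism of it. For small $r$, the set $\A_0(r)$ is the circle of translates of $p$ (Proposition \ref{prop:tube}). A fractional torus theorem would say that $\A_g(r)$ is still a circle when $g$ is small.

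\begin{theorem}\label{thm:chaos}
Let $\alpha\in(0,1)$ and assume (A1) and (A2). For all $T>0$, $l\in\mathbb N$ and $r>0$ there is a smooth $T$-periodic forcing $g(t,x)$ with $\|g\|_{C^l}<r$ such that $S$ has positive topological entropy on $\A_g(r)$. The entropy remains positive for every smooth $T$-periodic forcing sufficiently close to $g$ in the supremum norm.
\end{theorem}

The proof is completed in Section \ref{sec:chaos}. The forcing can also be supplied by a second oscillator.

\begin{corollary}[Two frequencies suffice]
Assume (A1) and (A2), and let $p_2$ be an embedded $T$-periodic orbit of a second system $\D x_2=f_2(x_2)$. There are autonomous couplings of the two systems, arbitrarily small in $C^l$, for which the shift by $T$ has positive entropy on a compact invariant set of solutions arbitrarily close to the product of the two cycles.
\end{corollary}

\begin{proof}
Choose a smooth $\R/T\Z$-valued function $\Theta_2$ near the second cycle with $\Theta_2(p_2(t))=t$. Add $g(\Theta_2(x_2),x)$, cut off away from that cycle, to the first equation. The pairs $(x,p_2)$ with $x\in\A_g(r)$ solve the coupled system.
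\end{proof}

\begin{example}[Fractional Stuart-Landau oscillator]
Let $\gamma>0$ and $\mu_0=\gamma i^{\alpha-1}$. In $\mathbb C\cong\R^2$, the equation
\[
\D x=i^\alpha x+\mu_0(1-|x|^2)x,
\]
cut off for large $|x|$, has the cycle $p=e^{it}$. In the variables $(u,\bar u)$ given by $x=e^{it}(1+u)$, the Hill operator splits into the blocks
\[
\begin{pmatrix}P+\mu_0&\mu_0\\ \bar\mu_0&Q+\bar\mu_0\end{pmatrix},\qquad P=(s+i)^\alpha-i^\alpha,\quad Q=(s-i)^\alpha-(-i)^\alpha,\quad s\in\lambda+i\Z .
\]
For $\re s\ge0$ and $s\ne0$ we have $PQ\neq0$, and the determinant is $PQ(1+\mu_0/P+\bar\mu_0/Q)$. Now $\gamma P/\mu_0=i^{1-\alpha}(s+i)^\alpha-i$ has nonnegative real part, and so does $Q/\bar\mu_0$ by conjugation. Hence the determinant is nonzero. For $s=0$ the block is $u\mapsto2\mu_0\re u$. Its kernel corresponds to $p'$, and its range does not contain $i^\alpha$. Thus (A1) and (A2) hold for all $\alpha\in(0,1)$ and $\gamma>0$.
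\end{example}

\section{The Fractional Phase Equation}\label{sec:phase}

We first separate phase from amplitude. Define $q=p'/|p'|^2$ and
\[
B(\theta,s)=c_\alpha\int_s^\infty\frac{p'(\theta-u)}{u^{1+\alpha}}\,du,\qquad \B\psi(t)=\int_0^\infty B(t,s)\psi(t-s)\,ds .
\]
Since $p$ is periodic, $|B|+|\partial_\theta B|\le C\min\{s^{-\alpha},s^{-1-\alpha}\}$, which is integrable. For Lipschitz $\ph$ and $R>0$, integration by parts on $[0,R]$ gives
\begin{equation}\label{parts}
\int_0^\infty B(\theta,s)\ph'(t-s)\,ds=c_\alpha\int_0^R p'(\theta-s)\frac{\ph(t)-\ph(t-s)}{s^{1+\alpha}}\,ds+O(\|\ph'\|R^{-\alpha}).
\end{equation}
Letting $R\to\infty$ and using $Lp'=0$, we obtain
\begin{equation}\label{Bid}
\B\ph'=L(\ph p')\quad\text{for bounded Lipschitz }\ph,\qquad \B1=\alpha f(p).
\end{equation}
The linearized equations for the amplitude $y$ and the phase velocity $\psi$ will be
\begin{equation}\label{lin}
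Ly+\B\psi=h_1,\qquad \psi-q\cdot y=h_2 .
\end{equation}
The second equation fixes the choice of phase. We write $h=(h_1,h_2)$.

\begin{lemma}\label{lem:lin}
\begin{enumerate}[label=(\alph*)]
\item There are a constant $C$ and a bounded function $\varpi$, with $\varpi(R)\to0$ as $R\to\infty$, such that for bounded $h$, every bounded solution of \eqref{lin} on $(-\infty,t_1]$ with continuous $y$ satisfies
\[
|y(t_1)|\le C\sup_{[t_1-R,t_1]}|h|+\varpi(R)\|h\|\qquad\text{for all }R>0 .
\]
\item For $h=(e,0)$ with constant $e\in\R^n$, there is a continuous $2\pi$-periodic solution $(y_e,\psi_e)$, and $\av{\psi_e}=\av Z\cdot e$.
\item Among $2\pi$-periodic cycles, (A1) and (A2) are preserved under small changes of $(p,J)$ in $C^2\times C^0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:lin}. The next lemma transfers the estimate to the nonlinear problem, where the phase need not be bounded.

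\begin{lemma}\label{lem:non}
On $(-\infty,t_1]$, let $X=p(\theta)+y$ with $\theta=t+\ph(t)$, $y$ continuous and $N=\|\ph'\|+\|y\|\le1$. Suppose that
\begin{equation}\label{res}
h_1=\D X-f(X),\qquad h_2=\ph'-q(\theta)\cdot y
\end{equation}
are bounded. Then $(y,\ph')$ solves \eqref{lin}, with the coefficients $J,B,q$ evaluated at $t+\ph(t_1)$ and with right-hand side
\begin{equation}\label{frozen}
h+O\big(N^{1+\alpha/2}+N\min\{1,N|t-t_1|\}\big).
\end{equation}
Moreover, there are $N_0,C_0>0$, depending only on $\alpha,f,p$, such that
\begin{equation}\label{apriori}
N\le N_0\quad\Longrightarrow\quad N\le C_0\|h\| .
\end{equation}
\end{lemma}

\begin{proof}
Since $p$ solves the unforced equation,
\[
\D[p(\theta)](t)-f(p(\theta(t)))=c_\alpha\int_0^\infty\frac{p(\theta(t)-s)-p(\theta(t-s))}{s^{1+\alpha}}\,ds .
\]
For $s\le R$ the numerator is $p'(\theta(t)-s)(\ph(t)-\ph(t-s))+O(N^2s^2)$. For $s\ge R$, let $P$ be a periodic primitive of $p-\av p$ and set $A(s)=P(\theta(t-s))-P(\theta(t)-s)$. The numerator equals
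\[
A'(s)+\ph'(t-s)P'(\theta(t-s)),
\]
and $|A(s)|\le CNs$. After an integration by parts, the integral over $[R,\infty)$ is therefore $O(NR^{-\alpha})$. Take $R=N^{-1/2}$, and use \eqref{parts} and $f(X)=f(p(\theta))+J(\theta)y+O(N^2)$. This gives
\begin{equation}\label{moving}
\D y-J(\theta)y+\int_0^\infty B(\theta(t),s)\ph'(t-s)\,ds=h_1+O(N^{1+\alpha/2}).
\end{equation}
Since $|\theta(t)-t-\ph(t_1)|\le N|t-t_1|$, freezing the phase yields \eqref{frozen}.

Now apply this at any time $t\le t_1$ in place of $t_1$. Lemma \ref{lem:lin}(a), after a time translation and with $R=N^{-1/2}$, gives
\[
|y(t)|\le C\|h\|+CN\big(N^{\alpha/2}+\varpi(N^{-1/2})\big).
\]
Also $|\ph'|\le C|y|+|h_2|$. For small $N$ the last term is absorbed, which proves \eqref{apriori}.
\end{proof}

\begin{proposition}\label{prop:tube}
For small $r$ we have $\A_g(r)\subset\A_g(C_0\|g\|)$. In particular, $\A_0(r)$ consists of the translates of $p$.
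\end{proposition}

\begin{proof}
Let $x=p(t+\ph)+y\in\A_g(r)$, and consider the scalar equation $\tilde\ph'=q(t+\tilde\ph)\cdot(x-p(t+\tilde\ph))$. The difference $u=\tilde\ph-\ph$ satisfies $u'=-u+O(u^2+r)$, so a strip $|u|\le Cr$ is forward invariant. A limit of solutions started at earlier and earlier times lies in the strip on all of $\R$. With the phase $\tilde\ph$ we have $N=O(r)$, $h_1=g(t,x)$ and $h_2=0$, and \eqref{apriori} applies.
\end{proof}

By Lemma \ref{lem:lin}(b), the vector $\av Z$ measures how a constant force changes the frequency. It vanishes for oscillators with odd symmetry, but a small change of $f$ removes this degeneracy.

\begin{lemma}\label{lem:gen}
For every $l$ there are a smooth $\tilde f$ and a $2\pi$-periodic solution $\tilde p$ of $\D x=\tilde f(x)$, arbitrarily $C^l$-close to $f$ and $p$, that satisfy (A1), (A2) and $\av{\tilde Z}\ne0$.
\end{lemma}

The proof is in Appendix \ref{app:gen}. For the rest of this section, suppose that $\av Z\neq0$. Fix $c>0$ with $2\pi\in3c\Z$, and $e\in\R^n$ with $\av Z\cdot e=c$. Let $G$ and $m$ be scalar functions with
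\begin{equation}\label{Gm}
G,m\ \text{smooth and $3$-periodic},\qquad \|G\|\le1,\quad\|m\|_{C^1}\le1 .
\end{equation}
For small $\delta>0$ put $\eps=\delta^{1-\alpha}$. We construct a forcing that displaces the cycle by $\eps m e$ and drives its phase at a rate of order $\delta$.

Near the cycle, let $p(\Theta(x))$ be the point of the cycle closest to $x$. By the implicit function theorem, the equation
\[
\Theta\big(x-\eps m(\vartheta)e\big)=t+c\vartheta\pmod{2\pi}
\]
defines a smooth function $\vartheta(t,x)$ modulo $2\pi/c$, with derivatives bounded uniformly for small $\eps$. With a fixed cutoff $\chi_0$ equal to $1$ near the cycle, set
\begin{equation}\label{gdelta}
g_\delta(t,x)=\chi_0(x)\big[f(x-\eps m(\vartheta)e)-f(x)+\delta G(\vartheta)e\big].
\end{equation}
This forcing has period $3c$ in $t$, and $\|g_\delta\|_{C^l}=O(\eps)$ for every $l$.

\begin{proposition}[Phase equation]\label{prop:phase}
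There are $\Lambda\ge1$, independent of $G$ and $m$, and numbers $\rho=\rho(\delta)\to0$ as $\delta\to0$, such that the following holds for small $\delta$. Let $\|g-g_\delta\|\le\delta^2$, and let $\Phi$ be $1$-Lipschitz on $(-\infty,0]$. Let $x$ solve \eqref{sys} for $t>0$, with history given by
\begin{equation}\label{ansatz}
x(t)=p\big(t+c\Phi(\delta t)\big)+\eps m(\Phi(\delta t))e+y(t)
\end{equation}
and $y=0$ for $t\le0$. Then $\Phi$ has a $\Lambda$-Lipschitz extension to $\R$ for which \eqref{ansatz} holds with $\|y\|\le\Lambda\delta$, and
\begin{equation}\label{PE}
\Big|\Phi(\tau'')-\Phi(\tau')-\int_{\tau'}^{\tau''}\big(G(\Phi)-\D[m(\Phi)]\big)d\tau\Big|\le\rho,\qquad 0\le\tau'\le\tau''\le\tau'+1 .
\end{equation}
On compact intervals, the extension depends continuously on the history of $\Phi$ in the supremum norm.
\end{proposition}

\begin{proof}
Write $\ph(t)=c\Phi(\delta t)$ and $\theta=t+\ph$. Extend $\ph$ to $t>0$ by the ordinary differential equation $\ph'=q(\theta)\cdot y$, where $y$ is defined by \eqref{ansatz}. Continuous dependence follows from \eqref{interp} and Section \ref{sec:pre}.

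We apply Lemma \ref{lem:non} to $X=p(\theta)+y=x-\eps m(\Phi)e$. The quantity $N=N(t_1)$ is continuous for $t_1\ge0$, and $N(0)\le c\delta$. For $t<0$ we have $|h|\le C\delta$ by \eqref{moving}. For $t>0$ we have $h_2=0$, and $\vartheta(t,x(t))=\Phi(\delta t)+O(|y|)$ as long as $N$ is small. Since $\eps\delta^\alpha=\delta$, formula \eqref{gdelta} gives
\begin{equation}\label{h1}
h_1(t)=\delta\,v(\delta t)\,e+O(\eps N+\delta^2),\qquad v=G(\Phi)-\D[m(\Phi)] .
\end{equation}
By \eqref{interp}, $|v|\le1+C(N/\delta)^\alpha$. Hence \eqref{apriori} yields
\[
N\le C(\delta+\delta^{1-\alpha}N^\alpha)+O(\eps N+\delta^2),
\]
where only the last term depends on $G$ and $m$. For small $\delta$ this forces $N\le C\delta$, with a constant independent of $G$ and $m$. By continuity the bound holds for all $t_1$, which gives $\Lambda$.

The function $v$ is now bounded and H\"older continuous, uniformly in $\delta$ and in the history. Let $t_1\ge R=\delta^{-1/2}$. From $(y,\ph')$ subtract $\delta v(\delta t_1)$ times the periodic solution $(y_e,\psi_e)(t+\ph(t_1))$. By \eqref{frozen} and \eqref{h1}, the difference solves the frozen linear system with a right-hand side that is $o(\delta)$ on $[t_1-R,t_1]$ and $O(\delta)$ before. Lemma \ref{lem:lin}(a) and $h_2=0$ give
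\[
\ph'(t_1)=\delta\,v(\delta t_1)\,\psi_e(\theta(t_1))+o(\delta)
\]
uniformly. Since $\theta'=1+O(\delta)$ and $\av{\psi_e}=c$, the increment of $\ph$ over $[t_1,t_1+2\pi]$ is $2\pi c\delta\,v(\delta t_1)+o(\delta)$. Summing $O(1/\delta)$ such increments proves \eqref{PE}. The initial interval $[0,R]$ and an incomplete last period contribute $O(\delta^{1/2})$.
\end{proof}

\section{Chaos under Arbitrarily Weak Forcing}\label{sec:chaos}

We now choose $G$ and $m$ so that the equation $\Phi'=G(\Phi)-\D[m(\Phi)]$ imitates a given interval map. The phase advances through one period of $G$ after another, and we call each such passage a slip. Early in each slip, $m$ writes a signal into the memory. Later in the slip, $G$ is so small that the signal from the previous slip affects the speed. In this way the duration of one slip determines that of the next.

The first step is that the signal can have almost any shape. For $w\in C_c^\infty(0,1)$ put
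\[
\sigma_w(s)=c_\alpha\int_0^1\frac{w(u)}{(s-u)^{1+\alpha}}\,du,\qquad s\ge\tfrac32 .
\]

\begin{lemma}\label{lem:runge}
For every continuous, compactly supported $\sigma$ on $[\frac32,\infty)$ and every $\gamma_1>0$, there is $w\in C_c^\infty(0,1)$ with $|\sigma_w(s)-\sigma(s)|\le\gamma_1s^{-1-\alpha/2}$ for all $s\ge\frac32$.
\end{lemma}

\begin{proof}
The functions $s^{1+\alpha/2}\sigma_w$ form a subspace of the continuous functions vanishing at infinity. If a finite measure $\mu$ annihilates it, then $\int s^{1+\alpha/2}(s-u)^{-1-\alpha}d\mu(s)=0$ for $0<u<1$. Differentiating $j$ times and letting $u\to0$ gives $\int s^{-j}s^{-\alpha/2}d\mu=0$ for all $j\ge0$. The Weierstrass theorem in the variable $1/s$ shows that $\mu=0$. By the Hahn-Banach theorem the subspace is dense.
\end{proof}

Let $a=1/20$. For $|\xi|\le1$, define a continuous history $\Phi_\xi$ as follows. It equals $-3$ up to the time $\tau_{-1}=-4-a\xi$ and then rises with slope $1$ to the value $-1$. It stays there until $\tau=-1$, and rises with slope $1$ to $\Phi_\xi(0)=0$.

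Let $\chi$ be the trapezoidal function that equals $1$ on $[1,3]$, vanishes outside $[0,4]$ and is affine in between. We measure the duration of the $k$-th slip by
\[
s_k=\frac1a\Big(\int_\R\chi(\Phi(\tau)-3k)\,d\tau-4\Big)\quad(k\ge0),\qquad s_{-1}=\xi .
\]

\begin{proposition}\label{prop:map}
Let $F\in C_c^\infty(-3,3)$ with $|F|\le1$, and let $\gamma>0$ and $\Lambda\ge1$. There are $G,m$ as in \eqref{Gm} and $\rho>0$ such that every $\Lambda$-Lipschitz extension $\Phi$ of any $\Phi_\xi$ that satisfies \eqref{PE} has the following properties for all $k\ge0$.
\begin{enumerate}[label=(\alph*)]
\item The first times $\tau_k$ at which $\Phi=3k$ satisfy $3\le\tau_{k+1}-\tau_k\le5$, and $\chi(\Phi-3k)$ vanishes outside $[\tau_k,\tau_{k+1}+2]$.
\item $|s_k-F(s_{k-1})|\le\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Choice of $G$ and $m$.} Put $\sigma_1(s)=F'((s-6)/a)$. Let $\sigma_0\ge0$ be continuous, supported in $[2-2a,2+6a]$ and equal to $\|F'\|$ on $[2-a,2+5a]$. Then
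\begin{equation}\label{pos}
\sigma_0(2+u)+\sigma_1(6+a\xi'+u)\ge0\qquad\text{for }u\ge-a,\ |\xi'|\le2,
\end{equation}
because the second term vanishes for $u\ge5a$. Take $w$ from Lemma \ref{lem:runge} for $\sigma=\sigma_0+\sigma_1$ and a small $\gamma_1$, and let $R_0=1+\int_2^\infty\sigma_0$.

For small $\eta>0$, define $m=\eta w$ on $[0,3]$. On the same interval choose a smooth $G$ with $\eta\le G\le1$ and
\[
G=\eta\ \text{ on }[2,2+R_0\eta],\qquad G=1\ \text{ outside the \emph{slow zone} }[2-\eta^2,2+R_0\eta+\eta^2].
\]
Extend both functions periodically. We choose $\gamma_1$, $\eta$ and $\rho$ in this order. Below, the constant in $O(\gamma_1)$ is absolute, while that in $O(\eta)$ may depend on $w,F,\Lambda$. Neither depends on $k$. By \eqref{interp}, the memory term $Q=-\D[m(\Phi)]$ is $O(\eta)$ at all times.

\emph{Induction hypothesis.} Put $\xi_j=(\tau_{j+1}-\tau_j-4)/a$. Suppose that, for $-1\le j<k$, we have $|\xi_j|\le2$ and
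\begin{equation}\label{write}
m(\Phi(\tau))=\begin{cases}\eta w(\tau-\tau_j)+O(\eta^2),&\tau_j\le\tau\le\tau_j+1,\\ 0,&\tau_j+1\le\tau\le\tau_{j+1}.\end{cases}
\end{equation}
For $k=0$ this holds by the choice of the history. On $[\tau_k,\tau_k+6]$, let $\Psi$ solve
\[
\Psi'=G(\Psi)+Q(\tau),\qquad\Psi(\tau_k)=3k .
\]
By \eqref{PE} and Gronwall's inequality, $|\Phi-\Psi|\le6\rho\exp(6\|G'\|)\le\eta^3$ for small $\rho$.

Outside the slow zones, $\Psi'=1+O(\eta)$. Hence $\Psi=3k+\tau-\tau_k+O(\eta)$ until $\Psi$ enters the slow zone, at time $\tau_k+2+O(\eta)$, and it cannot leave this zone to the left. Since $w$ has compact support in $(0,1)$, \eqref{write} holds for $j=k$ up to the time $\min\{\tau_{k+1},\tau_k+6\}$.

\emph{Passage through the slow zone.} Write $\tau=\tau_k+2+u$, and consider the times with $-a\le u\le2$ at which $\Psi$ is in the zone. There $m(\Phi(\tau))=0$, so \eqref{write} gives
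\[
\frac{Q(\tau)}\eta=\frac{c_\alpha}\eta\int_{-\infty}^\tau\frac{m(\Phi(s))}{(\tau-s)^{1+\alpha}}\,ds=\sum_{j=-1}^k\sigma_w(\tau-\tau_j)+O(\eta).
\]
The lags $\tau-\tau_j$ are $2+u$ for $j=k$, are $6+a\xi_{k-1}+u$ for $j=k-1$, and exceed $9$ otherwise. They are at least $3$ apart, so all errors are summable. Consequently
\begin{equation}\label{read}
Q(\tau)/\eta=\sigma_0(2+u)+\sigma_1(6+a\xi_{k-1}+u)+O(\gamma_1)+O(\eta).
\end{equation}
By \eqref{pos}, $\Psi'\ge\eta/2$ at these times. Each of the two layers of width $\eta^2$ is thus crossed in time $O(\eta)$. Between the layers $\Psi'=\eta+Q$, and integration gives
\[
\frac{\Psi-3k-2}{\eta}=U(u)+O(\gamma_1)+O(\eta),\qquad U(u)=u+\int_0^u\big(\sigma_0(2+s)+\sigma_1(6+a\xi_{k-1}+s)\big)ds .
\]
Here $U'\ge1$, and $U(u)=u+R_0-1-aF(\xi_{k-1})$ for $u\ge6a$. So $\Psi$ leaves the zone at $u=1+aF(\xi_{k-1})+O(\gamma_1)+O(\eta)<2$. The remaining distance to $3k+3$ takes time $1+O(\eta)$. Therefore
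\[
\xi_k=F(\xi_{k-1})+O(\gamma_1)+O(\eta).
\]
In particular $|\xi_k|\le2$, which closes the induction and proves (a).

Finally, $\Psi$ crosses both ramps of $\chi(\cdot-3k)$ at speed $1+O(\eta)$. Hence $s_k=\xi_k+O(\eta)$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
\emph{Normalization.} By Lemma \ref{lem:gen} we may assume that $\av Z\ne0$. Replacing $f$ by $\omega^\alpha f$ changes the cycle to $p(\omega t)$, and we choose $\omega$ near $1$ with $\omega T\in2\pi\mathbb Q$. Both changes of $f$ are arbitrarily small and can be included in the forcing. The changes of the cycle can be included in $\ph'$ and $y$. After rescaling time, we may thus assume that $2\pi$ and $T$ both lie in $3c\Z$ for some $c>0$.

Choose disjoint closed intervals $I_0,I_1\subset[-\frac12,\frac12]$, and an $F$ as in Proposition \ref{prop:map} that takes the values $-1$ and $1$ at the endpoints of each. Apply that proposition with $\gamma=\frac14$ and with $\Lambda$ from Proposition \ref{prop:phase}. Fix $\delta$ small, and let $g$ be any smooth $T$-periodic forcing with $\|g-g_\delta\|\le\delta^2$. Each history $\Phi_\xi$ then yields a solution \eqref{ansatz} to which Proposition \ref{prop:map} applies. By part (a), each $s_k$ is continuous in $\xi$.

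\emph{Symbolic dynamics.} Suppose that the values of $s_k$ on some closed interval of parameters $\xi$ cover $[-\frac12,\frac12]$, as they do for $k=-1$. For either $i\in\{0,1\}$, some subinterval is mapped by $s_k$ exactly onto $I_i$. On it, $s_{k+1}$ takes a value at most $-\frac34$ and a value at least $\frac34$, so it again covers $[-\frac12,\frac12]$. By induction, every finite word is realized.

Given $(i_k)\in\{0,1\}^\Z$ and $j\in\mathbb N$, choose a solution with $s_{j+k}\in I_{i_k}$ for $|k|\le j$. Translate it by a multiple of $T$ so that $\tau_j$ moves into $[0,\delta T)$, and subtract $3j$ from $\Phi$. As $j\to\infty$, a subsequence converges locally uniformly. By \eqref{volt}, the limit solves \eqref{sys} on $\R$. It has the form
\[
x(t)=p\big(t+\ph_0+c\Phi(\delta t)\big)+O(\eps),\qquad\ph_0\in3c\Z,\quad\Phi(0)=O(\delta),
\]
with $\Phi$ being $\Lambda$-Lipschitz. Thus $x\in\A_g(r)$, and $s_k\in I_{i_k}$ for all $k\ge0$.

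\emph{Entropy.} Let two sequences differ at an index $0\le k<K$, and let $x,\tilde x$ be their solutions, with phases $\Phi,\tilde\Phi$. The integrands defining $s_k$ are supported in intervals of length at most $7$ inside $[0,5K+3]$, and $\chi$ is $1$-Lipschitz. Hence $|\Phi-\tilde\Phi|\ge\gamma_0:=a\operatorname{dist}(I_0,I_1)/14$ somewhere in $[0,5K+3]$. The difference is $O(\delta)$ at $\tau=0$, so it equals $\gamma_0$ at some time in this interval.

At that time the two arguments of $p$ differ by at least $c\gamma_0$ modulo $2\pi$. By (A1), for small $\delta$, $|x-\tilde x|$ then exceeds a positive constant independent of $K$. We have found $2^K$ points of $\A_g(r)$ that are uniformly separated within $(5K+3)/(\delta T)+1$ iterates of $S$. The entropy is therefore at least $(\delta T/5)\log2$.
\end{proof}

\section{Harmonically Forced Systems}\label{sec:harm}

The forcing \eqref{gdelta} is built for the purpose. We now show that the torus is also lost under
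\begin{equation}\label{harm}
g(t,x)=\eps\,b(x)\cos\nu t,
\end{equation}
where $b$ is a fixed smooth vector field. This includes external and parametric excitation. Since $\av{p'}=0$, there is a unique periodic $W$ with
\[
L^*W=\av Z,\qquad\av{W\cdot f(p)}=0 .
\]
Define the first harmonics $\hat Z=\av{e^{it}Z\cdot b(p)}$ and $\hat W=\av{e^{it}W\cdot b(p)}$, and assume
\begin{itemize}
\item[(A3)] $\im(\hat W\overline{\hat Z})\ne0$.
\end{itemize}
Put
\[
\kappa=\frac{|\im(\hat W\overline{\hat Z})|}{|\hat Z|},\qquad\lambda_\eps=(\kappa\eps)^{1/(1-\alpha)},\qquad\beta_*=\cos\frac{\alpha\pi}2\,\Big(\sin\frac{\alpha\pi}2\Big)^{\alpha/(1-\alpha)} .
\]

A locked solution has the form $x(t)=u(\nu t+\ph)$, with $\ph$ constant and $u(s)$ of period $2\pi$. With $\mu=\nu^\alpha$, it is determined by
\begin{equation}\label{locked}
\mu\D u=f(u)+\eps b(u)\cos(s-\ph),\qquad\av{p'\cdot(u-p)}=0 .
\end{equation}
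By (A2), the derivative with respect to $(u,\mu)$ at $(p,1)$ and $\eps=0$ is an isomorphism $H^{j+\alpha}\times\R\to H^j\times\R$ for each $j\ge1$. The implicit function theorem gives solutions $u=p+\eps u_1+O(\eps^2)$ and $\mu=1+\eps\mu_1+O(\eps^2)$, smooth in $(\ph,\eps)$. Here $Lu_1+\mu_1f(p)=b(p)\cos(s-\ph)$. Pairing with $Z$ and $W$ yields
\begin{equation}\label{first}
\mu_1=\alpha\re(\hat Ze^{-i\ph}),\qquad\av Z\cdot\partial_\ph\av{u_1}=\im(\hat We^{-i\ph}).
\end{equation}

The curve of locked solutions thus has two folds, near the two extrema of $\mu_1$. They are the edges of the locking range. At these extrema, $\im(\hat We^{-i\ph})$ takes the values $\kappa$ and $-\kappa$. Let $\ph_*$ be the extremum with value $-\kappa$. Since $\lambda_\eps=o(\eps)$, for fixed $\beta\in\R$ and small $\eps$ there is a unique $\ph=\ph_*+o(1)$ with
\[
\partial_\ph\mu=-\alpha\beta\lambda_\eps .
\]
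We write $x_\beta$ for the corresponding solution and $\nu_\beta$ for its frequency. The fold is at $\beta=0$, and Adler's equation would predict stability for all $\beta>0$.

\begin{theorem}\label{thm:harm}
Let $\alpha\in(0,1)$ and assume (A1)--(A3).
\begin{enumerate}[label=(\alph*)]
\item Fix $\beta\notin\{0,\beta_*\}$. As $\eps\to0$, the Floquet exponents of $x_\beta$ with $\re\lambda\ge0$ are, modulo $i\nu_\beta$, the numbers $\lambda_\eps(s+o(1))$ with
\begin{equation}\label{char}
s-s^\alpha+\beta=0,\qquad\re s>0 .
\end{equation}
Counted with multiplicity, \eqref{char} has one root for $\beta<0$, two for $0<\beta<\beta_*$, and none for $\beta>\beta_*$.
\item Fix $r>0$, and fix $\beta<\beta_*$ sufficiently close to $\beta_*$. For all small $\eps>0$ and $\nu=\nu_\beta$, the set $\A_g(r)$ for the forcing \eqref{harm} contains a topological two-dimensional disc. In particular, it is not a circle.
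\end{enumerate}
\end{theorem}

\begin{proof}
We use the time $\nu t$, which divides the exponents by $\nu=1+O(\eps)$. The Hill operator is
\[
H_\eps(\lambda)=\mu(\lambda+\partial_s)^\alpha-f'(u)-\eps b'(u)\cos(s-\ph),
\]
and it suffices to consider $|\im\lambda|\le\frac12$. Outside any fixed neighborhood of $0$, the operators $H(\lambda)^{-1}$ are uniformly bounded on $L^2$, by (A2) and because $|\lambda+ik|\ge\re\lambda$. Since $\mu^{-1}H_\eps-H$ is a multiplication of size $O(\eps)$, all exponents with $\re\lambda\ge0$ tend to $0$ with $\eps$.

\emph{Reduction to a scalar equation.} Apply $\partial_s+\partial_\ph$ to \eqref{locked}. The function $v=u'+\partial_\ph u=p'+O(\eps)$ satisfies $H_\eps(0)v=-(\partial_\ph\mu)\D u$, and $\av v=\eps\partial_\ph\av{u_1}+O(\eps^2)$. On the nonzero Fourier modes we expand $(\lambda+ik)^\alpha$ to first order in $\lambda$. With $E=|\lambda|+\eps|\lambda|^\alpha+|\beta|\lambda_\eps$, this gives in $L^2$
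\begin{equation}\label{Hv}
H_\eps(\lambda)v=(\lambda+\beta\lambda_\eps)\,\alpha f(p)+\lambda^\alpha\av v+O\big((|\lambda|+\eps)E\big).
\end{equation}
By (A2), for small $\lambda$ and $\eps$ the bordered system
\[
H_\eps(\lambda)V=d\,\alpha f(p),\qquad\av{p'\cdot(V-v)}=0
\]
is uniformly invertible. Its solution $d=d(\lambda)$ is holomorphic for $\re\lambda>0$ and continuous up to the boundary, and it vanishes exactly at the Floquet exponents. By \eqref{Hv}, $V-v=O(E)$ in $H^\alpha$. Pair the equation with $Z$, and use \eqref{Z}, \eqref{first} and $H_\eps(\lambda)-L=O(|\lambda|^\alpha+\eps)$. We obtain
\[
d(\lambda)=\lambda-\eps(\kappa+o(1))\lambda^\alpha+\beta\lambda_\eps+O\big((|\lambda|^\alpha+\eps)E\big).
\]
Hence the small zeros of $d$ are $O(\lambda_\eps)$. Moreover, $d(\lambda_\eps s)/\lambda_\eps\to s-s^\alpha+\beta$ uniformly on bounded subsets of $\re s\ge0$.

\emph{Counting roots.} Setting $s=iy$ shows that $s-s^\alpha+\beta$ vanishes on the imaginary axis only for $\beta=0$, at $s=0$, and for $\beta=\beta_*$, at $s=\pm i(\sin\frac{\alpha\pi}2)^{1/(1-\alpha)}$. Rouch\'e's theorem now gives the first assertion of (a). It also shows that the number of roots is constant on each of the three intervals.

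For large positive $\beta$ there is no root, since $|s|$ would be large and $s-s^\alpha=s(1+o(1))$ could not be negative. For small $|\beta|$ there is one simple root near $1$, and any other root is near $0$. In the variable $\sigma=s^\alpha$, such a root solves $\sigma=\beta+\sigma^{1/\alpha}$ with $|\arg\sigma|<\alpha\pi/2$. This equation has no small solution for $\beta<0$. For $\beta>0$ it has a small positive solution, which is unique and simple because $\sigma^{1/\alpha}$ has a small derivative. This proves (a).

\emph{The disc.} At $\beta=\beta_*$ there is no root in the open half-plane, since it would persist for larger $\beta$. For $\beta$ slightly below $\beta_*$, the two roots are therefore near the two imaginary ones. So the exponents are $\lambda$ and $\bar\lambda$, with $\lambda_0=\re\lambda>0$ and $0<\im\lambda<\frac12$. The linearized equation has the real solutions $z_\xi(t)=\re(\xi e^{\lambda t}V(t+\ph))$, $\xi\in\mathbb C$.

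We seek solutions $x=x_\beta+z_\xi+\varrho$ on $(-\infty,0]$. Let $J_\eps$ be the Jacobian of $\mu^{-1}(f+g)$ along $x_\beta$. By \eqref{volt}, the equation for $\varrho$ is
\[
\varrho-k_\alpha*((I+J_\eps)\varrho)=k_\alpha*\mathcal N(t,z_\xi+\varrho),
\]
where $\mathcal N$ is the quadratic Taylor remainder. There are no exponents with real part at least $\frac32\lambda_0$. By Remark \ref{rem:weight} in Appendix \ref{app:lin}, the operator on the left is invertible in the norm $\sup_{t\le0}e^{-3\lambda_0t/2}|\varrho(t)|$. Also $|z_\xi|^2=O(|\xi|^2e^{2\lambda_0t})$. The contraction principle thus gives a solution $\varrho$ of norm $O(|\xi|^2)$, continuous in $\xi$, for small $|\xi|$. Different $\xi$ give different solutions: for $\xi\neq0$, the function $e^{-\lambda_0t}z_\xi$ is almost periodic and nonzero, whereas $e^{-\lambda_0t}\varrho\to0$ as $t\to-\infty$.

Continue these solutions to $t>0$. Use the constant phase $\ph$ for $t\le0$, and extend it to $t>0$ by the equation $h_2=0$ of \eqref{res}. Then $\|h\|=O(\eps+|\xi|)$, and $N(t_1)$ is continuous for $t_1>0$ with $N(0+)=O(\eps+|\xi|)$. By \eqref{apriori}, $N=O(\eps+|\xi|)$ for all time. Returning to the original time changes the phase velocity by $O(\eps)$. We have constructed a continuous injection of a closed disc into $\A_g(r)$.
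\end{proof}

\begin{remark}[Genericity of (A3)]
If $\av Z\ne0$, then (A3) holds for an open and dense set of fields $b$. Indeed, $b(p)$ is an arbitrary smooth periodic function by (A1), and $\im(\hat W\overline{\hat Z})$ is a quadratic form in it. Its symmetric kernel is a nonzero multiple of $\sin(s-t)\,[W(s)Z(t)^\top-Z(s)W(t)^\top]$. This kernel vanishes identically only if $Z$ and $W$ are linearly dependent, which is excluded by $L^*Z=0\ne L^*W$. If $\av Z=0$, then $W=0$, and Theorem \ref{thm:harm} applies only after a perturbation as in Lemma \ref{lem:gen}.
\end{remark}

\begin{remark}[Width of the window]
Expanding $\mu$ at the fold gives $|\nu_{\beta_*}-\nu_0|\sim\beta_*^2\lambda_\eps^2/(2\eps|\hat Z|)$. This is of order $\eps^{(1+\alpha)/(1-\alpha)}$, while the locking range has width of order $\eps$. First-order averaging therefore does not detect the window.
\end{remark}

\section{Conclusion and Open Questions}\label{sec:end}

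Table \ref{tab} compares the results with the first-order theory. Stability in the sense of the Hill problem controls the distance from a forced cycle, but it does not reduce the motion to a circle homeomorphism.

\begin{table}[ht]
\centering
\caption{A weakly forced limit cycle satisfying (A1) and (A2), for small $r$.}\label{tab}
\smallskip
\begin{tabular}{l|cc}\hline
&$\alpha=1$&$0<\alpha<1$\\\hline
$\A_0(r)$&circle&circle\\
distance of $\A_g(r)$ from the cycle&$O(\|g\|)$&$O(\|g\|)$\\
entropy for arbitrarily small $g$&zero&positive for suitable $g$\\
unstable exponents on the two sides of a fold&$0$ and $1$&$2$ and $1$ at one fold, under (A3)\\\hline
\end{tabular}
\end{table}

The following questions remain open.
\begin{enumerate}
\item Can arbitrarily weak forcing create a chaotic attractor, and can it be reached from Caputo initial values?
\item Does the harmonic forcing \eqref{harm} generically produce positive entropy near the edges of the locking range?
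\item Do tori with Diophantine frequencies survive, so that $\A_g(r)$ is still a circle for most forcing frequencies?
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:lin}}\label{app:lin}

We use the theorem of Bochner and Phillips \cite{BoPh}: if an absolutely convergent Fourier series with coefficients in a unital Banach algebra is invertible at every point, then its inverse also has an absolutely convergent Fourier series.

By \eqref{volt}, eliminating $\psi$ turns \eqref{lin} into
\begin{equation}\label{K}
y=Ky+k_\alpha*(h_1-\B h_2),\qquad Ky=k_\alpha*\big[(I+J)y-\B(q\cdot y)\big].
\end{equation}
The Volterra operator $K$ commutes with translation by $2\pi$, and its kernel is bounded by an integrable function of $t-s$. Let $\mathcal E$ be the space of bounded Borel functions $(0,2\pi]\to\mathbb C^n$, and cut $y$ into the pieces $y_j=y(\cdot+2\pi j)\in\mathcal E$. Then
\[
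(Ky)_j=\sum_{k\ge0}K_ky_{j-k},\qquad\sum_k\|K_k\|<\infty .
\]
Each $K_k$ is compact, since convolution with $k_\alpha$ maps bounded sets to equicontinuous sets. Hence $\hat K(\zeta)=\sum K_k\zeta^k$ is compact for $|\zeta|\le1$.

We claim that (A2) holds if and only if $I-\hat K(\zeta)$ is invertible for all $|\zeta|\le1$. For $\zeta=0$ invertibility is automatic, because the Volterra operator $K_0$ has spectral radius zero. For $\zeta=e^{-2\pi\lambda}$, the kernel consists of the solutions of \eqref{lin} with $h=0$ and $y(t-2\pi)=\zeta y(t)$. We call functions with the last property $\zeta$-periodic.

Let $\zeta\ne1$. Then $\psi=q\cdot y$ has a unique $\zeta$-periodic primitive $\ph$, and $z=y+\ph p'$ solves $Lz=0$ by \eqref{Bid}. Conversely, given a $\zeta$-periodic solution $z$, the equation $\ph'+\ph=q\cdot z$ has a unique $\zeta$-periodic solution, and $y=z-\ph p'$ lies in the kernel. These two maps are inverse to each other. So the kernel is isomorphic to that of $H(\lambda)$.

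Let $\zeta=1$. Write $\psi=\av\psi+\ph'$ with $\ph$ periodic, and put $z=y+\ph p'$. By \eqref{Bid},
\begin{equation}\label{per}
Ly+\B\psi=Lz+\alpha\av\psi f(p).
\end{equation}
The inverse construction now uses $\ph'+\ph=q\cdot z-\av\psi$. So the kernel is isomorphic to the space of pairs $(\av\psi,z)$ for which the right side of \eqref{per} vanishes, modulo the span of $(0,p')$. This proves the claim.

Part (c) follows, because $\hat K(\zeta)$ depends continuously on $(p,J)$, uniformly in $\zeta$. For (b), invertibility at $\zeta=1$ gives the periodic solution, and pairing \eqref{per} with $Z$ gives $\av{\psi_e}=\av Z\cdot e$.

For (a), note that $(I-\hat K(\zeta))^{-1}$ is continuous on the closed disc and holomorphic inside. By the Bochner-Phillips theorem it equals $\sum_{k\ge0}R_k\zeta^k$ with $\sum\|R_k\|<\infty$. Thus $I-K$ has the inverse $(u_j)\mapsto(\sum_kR_ku_{j-k})$ on bounded functions. This inverse is causal, since $R_0=\sum_jK_0^j$ is causal, so it also acts on functions on $(-\infty,t_1]$. Apply it to \eqref{K}, and split $h$ into its parts before and after $t_1-R$. The contribution of the earlier part is controlled by the tails of $\sum\|R_k\|$, of $\int k_\alpha$ and of $\int\sup_\theta|B(\theta,s)|\,ds$, all of which tend to zero. This proves (a).\qed

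\begin{remark}\label{rem:weight}
The same argument applies to $Ky=k_\alpha*((I+J_1)y)$ for any smooth $2\pi$-periodic matrix $J_1$. The kernel of $I-\hat K(e^{-2\pi\lambda})$ then consists of the Floquet solutions of $\D y=J_1y$ with exponent $\lambda$. If there are none with $\re\lambda\ge\gamma>0$, the argument on the disc $|\zeta|\le e^{-2\pi\gamma}$ gives $\sum\|R_k\|e^{-2\pi\gamma k}<\infty$. Hence $I-K$ is invertible in the norm $\sup_{t\le0}e^{-\gamma t}|y(t)|$.
\end{remark}

\section{Proof of Lemma \ref{lem:gen}}\label{app:gen}

\emph{Step 1: a trigonometric cycle.} By (A1), $n\ge2$. Approximate $p$, with sufficiently many derivatives, by a real trigonometric polynomial $\tilde p$, and write $\tilde p'=\sum_{|j|\le d}v_je^{ijt}$. We may assume that the first two components of the polynomial $\sum v_j\zeta^{j+d}$ have nonzero resultant, formed with degree $2d$. Indeed, the resultant is a polynomial in the coefficients of $\tilde p$, and it is nonzero for $(\cos dt,\sin dt,0,\dots)$. It follows that $v_d\ne0$ and that the components have no common zero.

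Let $\tilde\Theta$ be the nearest-point phase of $\tilde p$, and add $\chi_0\cdot(\D\tilde p-f(\tilde p))\circ\tilde\Theta$ to $f$. This small change makes $\tilde p$ a solution, and (A1) and (A2) persist by Lemma \ref{lem:lin}(c). We drop the tildes. If now $\av Z\ne0$, we are done. Otherwise fix a constant vector $e\ne0$. Then $Lu=e$ has a smooth real periodic solution $u$.

\emph{Step 2: $u$ is not everywhere tangent to the cycle.} Suppose that $u=Ap'$ for a smooth real function $A=\sum A_ke^{ikt}$. Then $\D(Ap')-A\D p'=e$, and so
\begin{equation}\label{rec}
\sum_{|j|\le d}v_j\big((ik)^\alpha-(ij)^\alpha\big)A_{k-j}=0\qquad(k\ne0).
\end{equation}
Assume first that $M_k=\max_{j\ge k}|A_j|$ is positive for all $k$. Since $v_d\ne0$, equation \eqref{rec} with index $k+d$ gives $M_k\le CM_{k+1}$ for large $k$. Let $k\to\infty$ through indices with $|A_k|=M_k$. The ratios $A_{k+j}/A_k$ are then bounded for each fixed $j$. A subsequence converges to a sequence $(b_j)_{j\in\Z}$ with $b_0=1$ and $\sum_jv_jb_{k-j}=0$ for all $k$. The components of $\sum v_j\zeta^{j+d}$ are coprime, so B\'ezout's identity gives $b=0$, a contradiction.

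Hence $A$ is a trigonometric polynomial, say of degree $d'$. If $d'\ge1$, then \eqref{rec} with $k=d+d'$ has exactly one nonzero term, which is impossible. So $A$ is constant and $e=0$, again a contradiction. Thus the component $u^\perp$ of $u$ normal to $p'$ is nonzero on some interval.

\emph{Step 3: $Z$ vanishes on no interval.} Suppose that $Z=0$ on $(t_0,t_1)$. Then $L^*Z=0$ gives
\[
\int_{t_1}^\infty Z(s)(s-t)^{-1-\alpha}ds=0,\qquad t_0<t<t_1 .
\]
Differentiating repeatedly in $t$ and applying the Weierstrass theorem, as in Lemma \ref{lem:runge}, shows that $Z=0$ on $(t_1,\infty)$. By periodicity this contradicts \eqref{Z}.

\emph{Step 4: the perturbation.} Put $M=Z(u^\perp)^\top$, so that $Mp'=0$. Add
\[
\gamma\,\chi_0(x)\,M(\Theta(x))\big(x-p(\Theta(x))\big)
\]
to $f$. The cycle is unchanged, and $L$ becomes $L-\gamma M$. For small $\gamma$, (A2) persists, and the new adjoint solution $Z_\gamma$ tends to $Z$ as $\gamma\to0$. Therefore
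\[
\av{Z_\gamma}\cdot e=\av{Z_\gamma\cdot Lu}=\gamma\av{Z_\gamma\cdot Mu}=\gamma\big(\av{|Z|^2|u^\perp|^2}+o(1)\big).
\]
By Steps 2 and 3, this is nonzero for small $\gamma\ne0$.\qed

\end{document}
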